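# Dual Free Adaptive Sampling for Empirical Risk Minimization at the Cost of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a dual free method with adaptive probabilities for $\ell_2$-regularized empirical risk minimization with arbitrary smooth convex losses. Up to a subpolynomial factor, it runs in time $\big(nd+(\operatorname{tr}\Sigma^{1/4})^2/\sqrt\lambda\,\big)\log(1/\epsilon)$, where $\Sigma$ is the second moment matrix of the data weighted by the smoothness constants. This includes the cost of computing the probabilities. The bound is never worse than that of accelerated SDCA with optimal importance sampling, apart from the subpolynomial factor, and it can be polynomially better. Such a running time was previously known for least squares.

## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be data points, $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ losses, and $\lambda>0$. We consider the empirical risk minimization (ERM) problem

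$$\min_{w\in\mathbb R^d}\ P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2. \tag{P}$$

If $\phi_i'$ is $L_i$-Lipschitz, let $A$ be the matrix with rows $a_i=\sqrt{L_i/(n\lambda)}\,x_i$. Then $A^TA=\Sigma/\lambda$ for $\Sigma=\frac1n\sum_iL_ix_ix_i^T$, and $K=\|A\|_F^2$ is the usual condition number.

Accelerated incremental methods [5, 14, 20] solve (P) in time $\tilde O(nd+d\sqrt{nK})$. Fixed importance sampling improves $\sqrt{nK}$ to $\sum_i\|a_i\|$ [6]. The term $\sqrt{nK}$ is necessary for general finite sums accessed through an oracle [22].

Csiba, Qu and Richtárik [9] proposed to let the sampling probabilities follow the current residues. He and Takáč [11] did so for dual free SDCA [19], obtaining a closed-form rule for general losses. Their rule improves the progress per iteration, but each iteration requires a pass over the data. These analyses leave open whether adaptive probabilities can lower the *running time* below that of the accelerated methods.

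For least squares, faster algorithms exist. Agarwal et al. [2] replace $\sqrt{nK}$ by $\sqrt{dK}$. They extend this to losses with $1/M\le\phi_i''\le M$ at a cost polynomial in $M$, and leave more general losses for future work. Dereziński and Sidford [10] obtain a stronger bound for least squares, governed by the Schatten-$1/2$ quasi-norm of $A$. Both works rely on a fixed sketch of the data approximating the Hessian everywhere. This fails for the logistic and squared hinge losses.

**Assumptions.** Each $\phi_i$ is convex and $L_i$-smooth, and is accessed only through $\phi_i'$. Real arithmetic, elementary functions, random draws and evaluations of $\phi_i'$ have unit cost.

Put $\Lambda=\log(16nd(1+K))$. We write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$. The notation $\widehat O$ hides a factor $\exp(O(\sqrt{\Lambda\log\Lambda}))$, which is subpolynomial in $n,d,K$. "With high probability" (w.h.p.) means with probability $1-e^{-C\Lambda}$ for a constant $C$ as large as needed.

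### 1.1 Contributions

For a matrix $B$ with singular values $\sigma_j$, let $N(B)=\sum_j\sigma_j^{1/2}$. Define

$$S:=N(A)^2=(\operatorname{tr}\Sigma^{1/4})^2/\sqrt\lambda .$$

We solve (P) in time $\widehat O((nd+S)\log(1/\epsilon))$. Thus neither $n$ nor $d$ multiplies the term that depends on $\lambda$. With $\|\cdot\|_*$ the nuclear norm,

$$S\le\min(n,d)\,\|A\|_*,\qquad \|A\|_*\le\min\Big\{\sum_i\|a_i\|,\ \sqrt{dK}\Big\}.$$

On dense data, the bound therefore contains the accelerated bounds and the $\sqrt{dK}$ bound of [2], up to the subpolynomial factor, with no lower bound on $\phi_i''$. No fast matrix multiplication is used.

The proof has three new ingredients.

1. We lift (P) to a problem whose variables form blocks, so that the blocks needing frequent updates involve few features.
2. We use momentum on every time scale. After smoothing the losses, this limits the total number of substantial changes in their curvatures to about $n$, however ill-conditioned the problem is.
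3. We estimate residues from few features, by cancelling the motion of the slow blocks against their own past motion.

## 2 The Multilevel Adaptive Dual Free Algorithm

The method works in rounds, each of which halves $\|\nabla P\|$. After moving the origin to the current point and rescaling, a round must find a point within $1/(2K+2)$ of the minimizer $w^*$ of

$$\sum_i\phi_i((Aw)_i)+\langle g^0,w\rangle+\tfrac12\|w\|^2,\qquad\|g^0\|=1.$$

Here the rescaled $\phi_i$ are convex and 1-smooth, with $\phi_i'(0)=0$.

Fix a budget $\mathcal T$ with $nd+S\le\mathcal T\le e^{O(\Lambda)}$; it will be found by doubling. Let $J\ge2$ be the least integer with $4^J\ge K$, and put $m_b=\sqrt{\mathcal T2^{-b}}$. Since $S\ge\sqrt K$, we have $m_{J+1}=\Omega(1)$.

**Lifting.** After a rotation of the features, Lemma 1 provides:

- nested feature sets $[d]=C_0\supseteq C_1\supseteq\dots\supseteq C_J$;
- rescaled submatrices $A_b$ of $A$ on the columns $C_b$, with $A_0=A$;
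- linear maps $W_b:\mathbb R^{C_b}\to\mathbb R^{C_{b+1}}$.

For $y=(y^0,\dots,y^J)$ with $y^b\in\mathbb R^{C_b}$, and a scale $\varsigma=O(\sqrt J)$, set

$$e^0(y)=\varsigma y^0,\qquad e^b(y)=\varsigma(y^b-W_{b-1}y^{b-1}),\qquad Uy=\sum_bA_be^b(y)=\sum_bU_by^b.$$

Thus $U_b=\varsigma(A_b-A_{b+1}W_b)$ for $b<J$, and $U_J=\varsigma A_J$. Let $\mu_0=1$ and $\mu_b=2J4^b$ for $b\ge1$.

Lemma 2 reduces a round to a few problems of the form

$$\min_y\ G(y)=F(y)+R(y)+\tfrac12\|y\|^2,\qquad F(y)=\sum_i\psi_i((Uy)_i). \tag{M}$$

The quadratic $R$ is convex, and $R+\frac12\|y\|^2$ equals $\frac12\sum_b\mu_b\|e^b(y)\|^2$ plus a known linear term. Each $\psi_i$ satisfies $0<\psi_i''\lesssim1$ and is self-concordant, meaning that $(\psi_i'')^{-1/2}$ is 1-Lipschitz.

Write $f=F+R$ and $D_f(y,z)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle$, and let $D=D_F$. By Lemma 1, for a known $1\le H\lesssim1$,

$$D_f(y,z)\le H\sum_b4^b\|y^b-z^b\|^2. \tag{1}$$

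**The iteration.** The parameters are

$$\pi_k=2^{k-J}\ \ (k\ge0),\qquad \pi_{-1}=\eta=\frac{\pi_0}{\sqrt{8H(2J+3)}},\qquad \Pi_b=\sum_{k=-1}^b\pi_k,$$

$$\eta_b=\frac{\eta}{\sum_{k=0}^J\pi_{\min(k,b)}},\qquad \beta=\frac1{2J+4}.$$

We keep anchors $k=0,\dots,J$. Anchor $k$ holds points $w_k,z_k$, a vector $v_k$ with blocks $b\ge k$ only, a pseudo-dual vector $\alpha_k\in\mathbb R^n$, a step size $\theta_k$, and curvature weights $h\in\mathbb R^n$. Let $\bar v$ be the vector with blocks $\bar v^b=v_b^b$.

> **Algorithm 1 (one epoch, started from a pair $z,v$).**
>
> Initialize every anchor with $w_k=z_k=z$, $v_k=v$, $\alpha_k=-\psi'(Uz)$, $\theta_k=1$ and $h=\psi''(Uz)$. Repeat $T$ times:
>
> 1. $z=\big(\eta\bar v+\sum_{k=0}^J\pi_kw_k\big)/\Pi_J$.
> 2. $\alpha=\alpha_J-\theta_J\,\mathrm{Residues}(z,J+1)$ and $g=\nabla R(z)-U^T\alpha$.
> 3. $v^b=\big(\sum_{k=0}^b\pi_kv_k^b-\eta g^b\big)/\Pi_b$ for each block $b$.
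> 4. Draw $\ell\in\{0,\dots,J\}$ independently, with $\Pr(\ell\le k)=\pi_k$. Set $w^b=z^b+\mathbf 1_{b\ge\ell}\,\eta_b(v^b-\bar v^b)$.
> 5. If $\ell\ge1$, set $\alpha_\ell=\alpha_{\ell-1}-\theta_{\ell-1}\,\mathrm{Residues}(z,\ell)$ and $\theta_\ell=\theta_{\ell-1}+\beta$, and give anchor $\ell$ the weights left by this call. If $\ell=0$, recompute $\alpha_0,\theta_0,h$ as in the initialization.
> 6. Set $(w_\ell,z_\ell,v_\ell)=(w,z,v)$ and copy anchor $\ell$ to all anchors $k>\ell$.
>
> Return the pair $(z,v)$ of a uniformly random step.

Only the blocks $b\ge\ell$ of $g$ and $v$ are used, so only these are computed, except in the returned step.

The steps after the initialization or after a step with $\ell\le k$, up to and including the next step with $\ell\le k$, form a *$k$-period*. During a $k$-period, the blocks $b\le k$ of $z$ move along a fixed line. Indeed, line 1 gives

$$z^b=w_k^b+c_k\Delta_k^b\quad(b\le k), \tag{2}$$

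where

$$\Delta_k=\frac{\eta\bar v+\sum_{l=0}^k\pi_lw_l}{\Pi_k}-w_k,\qquad c_k=\frac{\Pi_k+\sum_{l=k+1}^J\pi_lc_{k,l}}{\Pi_J}.$$

Here $c_{k,l}$ is the value of $c_k$ when anchor $l$ was last replaced in this period, and is zero if it has not been replaced. In particular $c_{k,k}=0$. By induction, $c_k$ is nondecreasing during the period and lies in $[2^{-J-1},1]$.

**The probabilities.** A call of level $\ell$ estimates the residues

$$\kappa_i=\psi_i'((Uz)_i)-\psi_i'((Uz')_i),\qquad z'=z_{\ell-1}.$$

Write $\sqrt h=\operatorname{diag}(\sqrt{h_i})$ and $B=\sqrt h\,[A_\ell,\dots,A_J]$. Define

$$\tau_i=\big[B(B^TB+4^\ell I)^{-1}B^T\big]_{ii},\qquad \nu_i=\sum_{b<\ell}2^{-\ell-b}\,[U_bU_b^T]_{ii}.$$

For $\ell=J+1$, $B$ is empty and $\tau=0$. Let $\hat\tau_i,\hat\nu_i$ be overestimates within a constant factor. Let $\delta=\Lambda^{-C}$, where the constant $C$ is chosen last. Factors hidden in $\lesssim$ never depend on this choice.

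> **Algorithm 2 ($\mathrm{Residues}(z,\ell)$).** Start from the weights of anchor $\ell-1$.
>
> 1. Find $\mathcal I=\{i:\sqrt{h_i}\,|(U(z-z'))_i|\ge\delta\}$. Reset $h_i=\psi_i''((Uz)_i)$ for $i\in\mathcal I$.
> 2. Let $k<\ell$ be the largest index with $\gamma_k:=1-c_{k,\ell-1}/c_k\le\delta$, and put $o=z-w_k$. If there is none, put $k=-1$, $\gamma_k=0$ and $o=0$.
> 3. Add to $\mathcal I$ all $i$ with $\sqrt{h_i}\,|(Uo)_i|\ge1$.
> 4. Let $\hat u=\sqrt h\,U(z-z'-\gamma_ko)$. Select each $i$ independently with probability
> $$p_i=\min\{1,\ \delta^{-2}(\hat u_i^2+\hat\tau_i+\hat\nu_i)\}.$$
> 5. Return $\hat\kappa$, where $\hat\kappa_i=\kappa_i$ for $i\in\mathcal I$, $\hat\kappa_i=\sqrt{h_i}\,\hat u_i/p_i$ for selected $i\notin\mathcal I$, and $\hat\kappa_i=0$ otherwise.

By (2), the vector $z-z'-\gamma_ko$ vanishes on the blocks $b\le k$. So $\hat u_i$ involves only the features in $C_{k+1}$. The full vectors $\hat u$ and $p$ are never formed.

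**Relation to reduced variance methods.** The update of $\alpha$ has the dual free form $\alpha_i\leftarrow\alpha_i-\theta\kappa_i/p_i$. Since $\hat u_i^2+\tau_i\ge2|\hat u_i|\sqrt{\tau_i}$, the sampling score dominates the approximate residue times the length of the example. This is the form of the rule in [11], with length measured in the current geometry.

Randomly refreshed anchors extend the momentum of [4, 5, 13], and the unequal block rates follow [6]. Lazy curvature weights, and sampling by squared change plus leverage, come from interior point methods [7].

## 3 Convergence analysis

**Theorem 1.** *Assume that every $\phi_i$ is convex and $L_i$-smooth. There is a randomized algorithm that, given $w^0$ and $\epsilon\in(0,1/2]$, returns $w$ with $\|\nabla P(w)\|\le\epsilon\|\nabla P(w^0)\|$ in expected time*

$$\widehat O\Big(\Big(nd+\frac{(\operatorname{tr}\Sigma^{1/4})^2}{\sqrt\lambda}\Big)\log\frac1\epsilon\Big).$$

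*In particular, $P(w)-\min P\le\epsilon^2\|\nabla P(w^0)\|^2/(2\lambda)$. The algorithm does not need to know the spectrum of $\Sigma$.*

The theorem follows from six lemmas, which are proved in the Appendix.

**Lemma 1 (lifting).** *In time $\widehat O(\mathcal T)$ one can rotate the features and construct $C_b,A_b,W_b$ so that w.h.p. $|C_b|\lesssim m_b$ for $b\ge1$, and*

$$A_bA_b^T\preceq2(AA^T+4^bI),\qquad N(A_b)\lesssim\sqrt{\mathcal T},\qquad \|W_b\|=O(1),$$

$$\|U_b\|\lesssim2^b,\qquad \sum_b\mu_b\|e^b(y)\|^2\ge\|y\|^2.$$

*The maps $W_b$ and $W_b^T$ can be applied in time $\widehat O(\mathcal T2^{-b})$.*

**Lemma 2 (reduction).** *A round can be completed in time $\widehat O(\mathcal T)$, plus the time to solve $\lesssim1$ problems (M) to additive accuracy 1. Each of them has $G(0)-\min G\lesssim n$.*

We measure changes of curvature by the pseudometric

$$\operatorname{dist}(y,z)^2=\frac1{16}\sum_i\min\Big\{1,\Big(\int_{(Uz)_i}^{(Uy)_i}\sqrt{\psi_i''}\Big)^2\Big\}.$$

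The *length* of a call of Algorithm 2 is $X=\operatorname{dist}(z,z')^2+\operatorname{dist}(z,z-o)^2$. For a block vector $r$, let $|r|_\ell^2=\sum_b2^{-\ell-\min(b,\ell)}\|r^b\|^2$.

**Lemma 3 (error of one call).** *One can write $U^T(\hat\kappa-\kappa)=s+r$ and find a random $\omega\ge0$ such that, conditionally on the past,*

$$\mathbf E\,r=0,\qquad \mathbf E[\omega+|r|_\ell^2]\lesssim\delta^2X,\qquad |\langle s,y-z\rangle|\le\tfrac\beta2D(y,z)+\omega\quad\text{for all }y.$$

The part $s$ may be biased and large in norm. Increasing the step size $\theta$ by $\beta$ at each level compensates for it.

Let $y^*$ solve (M). We use the potential $\Phi(z,v)=D_f(z,y^*)+\frac12\|v-y^*\|^2$, of the type used in [14]. The *movement* of step $t$, evaluated before line 6, is

$$M_t=\operatorname{dist}(z,w)^2+\operatorname{dist}(z,z_J)^2+\mathbf 1_{\ell\ge1}\big(\operatorname{dist}(z,z_{\ell-1})^2+\operatorname{dist}(z,w_{\ell-1})^2\big).$$

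**Lemma 4 (progress and movement).** *An epoch started at potential $\Phi_0$ satisfies*

$$\mathbf E\sum_{t=1}^T\big(\eta\,\Phi(z,v)+M_t\big)\lesssim\Phi_0+\mathbf E\sum_{\rm calls}\big(\omega+|r|_\ell^2\big).$$

We say that a call of level $\ell$ that chooses the index $k$ is *charged* to the current $l$-periods for $k<l<\ell$. Since $\gamma_{\ell-1}=1$, these always include $l=k+1$.

**Lemma 5 (charging).** *Conditionally on everything before a period, the expected number of calls charged to it is $\lesssim1/\delta$. Moreover, $\mathbf E\sum_{\rm calls}X\lesssim\delta^{-1}\,\mathbf E\sum_tM_t$.*

**Lemma 6 (implementation).** *An epoch with $T\lesssim2^J$ has an implementation that can be coupled to agree with it w.h.p. Its expected time, up to any failure of the coupling, is $\widehat O\big(\mathcal T+d\,\mathbf E\sum_{\rm calls}X\big)$.*

**Proof of Theorem 1.** By Lemmas 3 and 5, the last term in Lemma 4 is $\lesssim\delta\,\mathbf E\sum_tM_t$. This is finite because $M_t\le n$. For small enough $\delta=\Lambda^{-C}$ it is absorbed by the left side, so

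$$\mathbf E\sum_t\big(\eta\,\Phi(z,v)+M_t\big)\lesssim\Phi_0.$$

Hence an epoch of suitable length $T\lesssim1/\eta\lesssim2^J$ halves the expected potential. By Lemmas 5 and 6, it takes expected time $\widehat O(\mathcal T+d\,\Phi_0)$.

Start from $z=v=0$, where $\Phi=G(0)-\min G\lesssim n$. Since $G(v)-\min G\le e^{O(\Lambda)}\Phi(z,v)$, Markov's inequality shows that $O(\Lambda)$ epochs solve (M) to accuracy 1 w.h.p. Their expected time is $\widehat O(\mathcal T)$. By Lemmas 1 and 2, a round with a time limit of $\widehat O(\mathcal T)$ succeeds with probability at least $3/4$ whenever $\mathcal T\ge nd+S$.

Whether a round has halved the gradient can be checked in time $O(nd)$. Begin each round with $\mathcal T=nd$ and double it after each failure, capping it at $nd+d^2\sqrt K\ge nd+S$. The expected time per round is $\widehat O(nd+S)$, and $\lceil\log_2(1/\epsilon)\rceil$ rounds suffice. ∎

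Compared with [9, 11], Theorem 1 pays for the probabilities and still improves on the accelerated methods. It does not conflict with [22], because it uses the matrix $A$ directly.

For quadratic losses it recovers, on dense data, the bound of [10] without fast matrix multiplication. That paper can also remove the top $k$ singular values at an additive cost $k^\omega$, with $\omega$ the matrix multiplication exponent. We do not obtain this extension.

Interior point methods are incomparable with ours. They depend only logarithmically on the conditioning. On the other hand, they take at least matrix multiplication time on square problems [15, 23]. On tall problems their bounds contain a term $d^{2.5}$ for linear programs [7], or $d^6\sqrt n$ for ERM [16].

## 4 Examples

**Power-law spectra.** Let $d=n$, let $\Sigma$ have eigenvalues $j^{-q}$ with $1<q\le4$, and let $\lambda\ge n^{-q}$. Then $S=\tilde O(n^2)$. So (P) is solved in almost linear time $n^{2+o(1)}$ for every $\lambda$ down to the smallest eigenvalue, for instance with the logistic loss. At $\lambda=n^{-q}$, the accelerated bound $d\sqrt{nK}$ is of order $n^{(3+q)/2}$, which reaches $n^{3.5}$.

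**Support vector machines.** The hinge loss is within $\epsilon/2$ of a $1/\epsilon$-smooth convex loss. With $\Sigma_0=\frac1n\sum_ix_ix_i^T$, Theorem 1 gives an $\epsilon$-optimal SVM in time $\widehat O\big(nd+(\operatorname{tr}\Sigma_0^{1/4})^2/\sqrt{\lambda\epsilon}\big)$. For unit-norm data, accelerated SDCA has second term $d\sqrt{n/(\lambda\epsilon)}$.

These comparisons are asymptotic, and we report no experiments. The algorithm does not exploit sparsity, and we do not claim that the dependence on $S$ is optimal.

## Appendix

### A.1 Tools

All matrices below have dimensions and norms at most $e^{O(\Lambda)}$. The $\rho$-leverage scores of $B$ are the diagonal entries of $B(B^TB+\rho I)^+B^T$. Their sum is at most $\operatorname{rank}B$. It is also at most $N(B)\rho^{-1/4}$, because $x/(1+x)\le x^{1/4}$. We use three standard facts.

**(F1)** [8, Lemma 4, applied to $B$ stacked on $\sqrt\rho I$.] Let $0<\varepsilon\le1/2$. Keep row $i$ independently with a probability $q_i$ that is at least the smaller of 1 and $C\Lambda\varepsilon^{-2}$ times its score, and scale it by $q_i^{-1/2}$. W.h.p. the resulting matrix $\tilde B$ satisfies

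$$(1-\varepsilon)(B^TB+\rho I)\preceq\tilde B^T\tilde B+\rho I\preceq(1+\varepsilon)(B^TB+\rho I).$$

**(F2)** [3] Pad $B$ with zero rows and multiply it on the left by a randomized Hadamard matrix. This takes nearly linear time, and w.h.p. every score becomes at most $O(\Lambda)$ times the average score. So (F1) then applies with uniform probabilities. We call the resulting matrix a *sketch* of $B$.

**(F3)** $N$ is subadditive [18]. Also, by monotonicity of eigenvalues, $\tilde B^T\tilde B\preceq2(B^TB+\rho I)$ implies $N(\tilde B)\le2N(B)+2\rho^{1/4}\operatorname{rank}\tilde B$.

The next lemma is a version of the solver in [10]. We include a proof because we need a fixed linear map.

**Lemma 7.** *Given $B$ and a bound $m\ge N(B)$ with $m\le e^{O(\Lambda)}$, one can construct w.h.p. a symmetric linear map that approximates $(B^TB+I)^{-1}$ to relative error $e^{-C\Lambda}$. It can be constructed and applied in time $\widehat O(\operatorname{size}(B)+m^2)$, where size is the number of entries.*

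*Proof.* Let $t=\exp(C'\sqrt{\Lambda\log\Lambda})$ for a large constant $C'$. With $\rho=t^4$, let $Y$ be a sketch of $B$, and let $Y'$ be a sketch of $Y^T$. By (F1)–(F3), both dimensions of $B'=Y'/t^2$, and also $N(B')$, are $\lesssim1+m/t$. Treat $B'$ recursively, or by direct inversion if $m\le t$.

The map for $B'$ preconditions $YY^T+\rho I$ within a constant factor. So $O(\Lambda)$ Richardson steps invert this matrix to high accuracy. The identity

$$(Y^TY+\rho I)^{-1}=\rho^{-1}\big(I-Y^T(YY^T+\rho I)^{-1}Y\big)$$

then gives a preconditioner for $B^TB+I$ with condition number $O(t^4)$. Finish with $O(t^2\Lambda)$ Chebyshev steps. All the resulting maps are linear and symmetric.

The cost satisfies $\operatorname{cost}(B)\lesssim t^2(\operatorname{size}(B)+\operatorname{cost}(B'))$. The recursion has depth $O(\Lambda/\log t)$. At each level the factor $t^2$ is cancelled by the decrease of $m^2$, up to $\Lambda^{O(1)}$. The total overhead is $t^{O(1)}\Lambda^{O(\Lambda/\log t)}=\widehat O(1)$. ∎

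We also need a form of the sketch tree used in [7, 23].

**Lemma 8.** *There is a data structure for weights $h$, with construction time $\lesssim nd$ and time $\lesssim d$ per changed weight, that supports the following query. Given $V\in\mathbb R^{d\times O(\Lambda)}$ and one of $O(\Lambda)$ precomputed vectors $\nu\ge0$, select each $i$ independently with probability $p_i=\min\{1,h_i\|V^Ta_i\|^2+\nu_i\}$.*

*A query multiplies $V$ by a root matrix and, in expectation, by $\lesssim\sum_ip_i$ other matrices. Each has $\lesssim1$ rows. Any $e^{O(\Lambda)}$ adaptive queries can be coupled to agree with exact sampling w.h.p.*

*Proof.* Put $q_i=h_i\|V^Ta_i\|^2+\nu_i$ and $q(I)=\sum_{i\in I}q_i$. Take a balanced binary tree on $[n]$, with height at most $L=O(\Lambda)$. Node $I$ stores $\sum_{i\in I}\sqrt{h_i}\,\Omega_ia_i^T$, where the $\Omega_i$ are fixed independent Gaussian vectors of dimension $O(\Lambda^3)$. It also stores the sums of the $\nu_i$. For fixed $h$ and $V$, one multiplication gives w.h.p. an estimate $\hat q(I)\in[q(I),(1+1/L)q(I)]$.

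Starting at the root, expand every node with $\hat q(I)\ge1/2$. If such a node is a leaf, compute $p_i$ and flip its coin. Each such node has $\sum_{i\in I}p_i\ge1/4$, so there are $O(L\sum_ip_i)$ of them.

From each node $I$ reached with $\hat q(I)<1/2$, start a Poisson number of walks with mean $6\hat q(I)$. A walk chooses children in proportion to $\hat q$. It reaches leaf $i$ with a probability $\varpi_i\ge q_i/(e\,q(I))$, which is computed along the way. Keep the walk with probability $q_i/(3\hat q(I)\varpi_i)\le1$.

The leaves now receive independent Poisson numbers of walks with means $2q_i$. Select a leaf that was hit with probability $q_i/(1-e^{-2q_i})$, which is at most 1 since $q_i<1/2$. This gives exactly the required law. The expected number of walks is $O(L\sum_ip_i)$.

The queries of the process with exact sampling are independent of $\Omega$. A union bound makes all estimates accurate on those queries, and the two processes can be coupled as long as this holds. ∎

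### A.2 Proof of Lemma 1

Rotate the features by (F2). Give each feature an independent uniform label in $[0,1]$. For $b\ge1$, let $C_b$ contain the features with label at most $q_b=\min\{1,C\Lambda^2J^2m_b/d\}$, and scale those columns by $q_b^{-1/2}$.

The $4^b$-leverage scores of $A^T$ sum to at most $m_b$. So w.h.p. $|C_b|\lesssim m_b$ and

$$(1-1/J)(AA^T+4^bI)\preceq A_bA_b^T+4^bI\preceq(1+1/J)(AA^T+4^bI).$$

By (F3), $N(A_b)\lesssim\sqrt{\mathcal T}$. With $\rho=4^{b+1}$ we also get $A_bA_b^T\preceq(1+O(1/J))(A_{b+1}A_{b+1}^T+\rho I)$. Therefore, for every $x$,

$$\min_u\Big\{\|u\|^2+\frac{\|A_bx-A_{b+1}u\|^2}\rho\Big\}=x^TA_b^T(A_{b+1}A_{b+1}^T+\rho I)^{-1}A_bx\le(1+O(1/J))\|x\|^2. \tag{3}$$

For $b\ge1$, use (F1) and (F2) with ridge zero to find $\Omega$ with $\lesssim m_b$ rows such that $\frac12\|a\|^2\le\|\Omega a\|^2\le\|a\|^2$ on the range of $A_b$. This range contains that of $A_{b+1}$. For $b=0$ take $\Omega=I$.

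Let $W_bx$ minimize $\|u\|^2+\|\Omega(A_bx-A_{b+1}u)\|^2/\rho$. By (3),

$$\|W_b\|\le1+O(1/J),\qquad \|A_b-A_{b+1}W_b\|=O(2^b).$$

In the formula for $W_b$, replace the matrix inverse by the map of Lemma 7. The resulting linear map is our final $W_b$, and it satisfies the same bounds. Since $N(\Omega A_{b+1}/\sqrt\rho)\lesssim m_b$, it and its transpose cost $\widehat O(\mathcal T2^{-b})$ to apply. Also $\|A_J\|=O(2^J)$, so $\|U_b\|\lesssim2^b$ for all $b$.

Products of consecutive $W_b$ have norm $O(1)$. Hence

$$\varsigma\|y^b\|\le O(1)\sum_l\|e^l(y)\|\le O(1)\Big(\sum_l\mu_l\|e^l(y)\|^2\Big)^{1/2}.$$

A suitable $\varsigma=O(\sqrt J)$ gives the last claim. ∎

### A.3 Proof of Lemma 2

**Removing the lift.** For $\bar\alpha\in\mathbb R^n$, consider

$$\min_y\ \sum_i\phi_i((Uy)_i)+\langle g^0,e^0\rangle+\sum_{b\ge1}\langle\bar\alpha,A_be^b\rangle+\tfrac12\sum_b\mu_b\|e^b\|^2. \tag{4}$$

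The map $y\mapsto e$ is invertible. At the solution, put $\bar\alpha^+=-\phi'(Uy)$. The optimality conditions are $e^0=A^T\bar\alpha^+-g^0$ and $\mu_be^b=A_b^T(\bar\alpha^+-\bar\alpha)$ for $b\ge1$.

Let $\alpha^*=-\phi'(Aw^*)$, $a=\bar\alpha-\alpha^*$ and $a^+=\bar\alpha^+-\alpha^*$. Then

$$Uy-Aw^*=AA^Ta^++\Gamma(a^+-a),\qquad \Gamma=\sum_{b\ge1}A_bA_b^T/\mu_b\preceq I+AA^T.$$

Convexity and 1-smoothness give $\|a^+\|^2\le-\langle a^+,Uy-Aw^*\rangle$. Hence

$$\|a^+\|^2_{I+AA^T}\le\langle a^+,\Gamma a\rangle-\|a^+\|_\Gamma^2\le\tfrac14\|a\|_\Gamma^2\le\tfrac14\|a\|^2_{I+AA^T}.$$

Also $e^0-w^*=A^Ta^+$ and $\|\alpha^*\|\le\sqrt K$. Starting from $\bar\alpha=0$, a round therefore needs $O(\Lambda)$ solutions of (4). Since the iteration contracts and (4) is 1-strongly convex, accuracy $e^{-O(\Lambda)}$ in each is enough.

**Smoothing one loss.** Let $\phi$ be convex and 1-smooth with $\phi(0)=\phi'(0)=0$, and let $Z\ge2$. We construct a self-concordant $\psi$ with $0<\psi''=O(\log Z)$ and

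$$\phi(t)-O(\log^2Z)\le\psi(t)\le\phi(4t)/4\qquad(|t|\le Z). \tag{5}$$

Put $t_j=2^j/Z$ and $b_j=\phi'(t_{j+1})-\phi'(t_j)\le t_j$ for $0\le j\le\lceil2\log_2Z\rceil$. For $b_j>0$, consider the function

$$t\mapsto\max_{0\le s\le b_j}\{s(t-t_j/2)-s^2/4\}.$$

It vanishes for $t\le t_j/2$ and has slope $b_j$ for $t\ge t_j$. On $[0,Z]$, the sum of these functions therefore has derivative between $\phi'(t)-1/Z$ and $\phi'(4t)$. Add the mirror construction for $t<0$. The total lies between $\phi(t)-1$ and $\phi(4t)/4$.

Now add $\log(s(b_j-s)/b_j^2)\le0$ inside each maximum. This lowers its value by at most $O(\log Z)$. To see this, move the old maximizer a fraction $Z^{-2}$ of the way to $b_j/2$. The old objective loses $O(1)$, and the logarithm is at least $-\log(4Z^2)$.

Each term is now the conjugate of a self-concordant function, so it is self-concordant [17]. Its second derivative is at most 2, and its derivatives are found by solving a cubic. Let $\psi$ be the sum of these terms plus $t^2/Z^2-1$. Sums preserve self-concordance, and (5) holds.

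**Refinement** (in the spirit of [1]). Let $\bar G$ be the objective of (4). Move the origin to the current point, and move the tangents of the losses into the quadratic, so that $\bar G(0)=0$. Suppose $\min\bar G\ge-E$. Initially $E=\frac12\|\nabla\bar G(0)\|^2\le e^{O(\Lambda)}$ is valid.

Replacing $\bar G(y)$ by $\bar G(cy)/c^2$ preserves the smoothness constants and the Hessian of the quadratic. So we may assume $E=Cn\Lambda^3$.

Let $G$ be $\bar G$ with each loss replaced by its $\psi_i$, for $Z=2+4\sqrt E\|U\|$. This is a problem of the form (M). By (5), $G\ge\bar G-E/32$ on the ball of radius $4\sqrt E$.

The minimizer $\bar y$ of $\bar G$ has norm at most $\sqrt{2E}$. Strong convexity then gives $G>E$ on the boundary of the ball, while $G(0)\le0$. So every $y$ with $G(y)\le\min G+E/32$ lies in the ball, and $G(0)-\min G\le2E\lesssim n$.

By (5) and convexity of the quadratic, $G(\bar y/4)\le\bar G(\bar y)/4$. Any such $y$ therefore satisfies

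$$\bar G(y)-\bar G(\bar y)\le\tfrac34E+\tfrac1{16}E.$$

Repeating this $O(\Lambda)$ times solves (4) to the required accuracy. ∎

### A.4 Proof of Lemma 3

Put $x_i=\sqrt{\psi_i''((Uz)_i)}\,|(U(y-z))_i|$. Integrating the Lipschitz bound on $(\psi_i'')^{-1/2}$ shows that the integral in the definition of $\operatorname{dist}$ has absolute value at least $\log(1+x_i)$. If $x_i<1$, it is at most $-\log(1-x_i)$. In the same way, $D(y,z)\ge\sum_i(x_i-\log(1+x_i))$. Thus

$$\frac1{64}\sum_i\min(1,x_i^2)\le\operatorname{dist}(y,z)^2\le\frac14\sum_i\min(x_i,x_i^2)\le D(y,z). \tag{6}$$

By induction on the level, each weight of anchor $l$ has the form $h_i=\psi_i''(\bar t_i)$ with $\sqrt{h_i}\,|(Uz_l)_i-\bar t_i|\le l\delta$. After line 1 of a call, the same holds at $z$ with bound $\ell\delta$. So the weights are accurate within a factor $1+O(J\delta)$. For $i\notin\mathcal I$, they are this accurate on the whole segment from $(Uz')_i$ to $(Uz)_i$.

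Let $u=\sqrt h\,U(z-z')$ and $u'=\sqrt h\,Uo$, so that $\hat u=u-\gamma_ku'$. Outside $\mathcal I$ we have $|u_i|<\delta$ and $|u_i'|<1$. By (6),

$$\sum_{i\notin\mathcal I}\big(u_i^2+u_i'^2+\hat u_i^2\big)=O(X),\qquad|\mathcal I|=O(X/\delta^2). \tag{7}$$

Write $\hat\kappa-\kappa=\sqrt h\,(\xi^0+\xi)$. Both vectors vanish on $\mathcal I$. Elsewhere, with $\chi_i$ the selection indicator,

$$\xi_i^0=\hat u_i-\kappa_i/\sqrt{h_i},\qquad\xi_i=(\chi_i/p_i-1)\hat u_i.$$

The bias satisfies $|\xi_i^0|\le O(J\delta)|u_i|+\delta|u_i'|$. The $\xi_i$ are independent and centered, and vanish if $p_i=1$. By (7) and the choice of $p_i$,

$$\|\xi^0\|_\infty\lesssim\delta,\qquad\|\xi^0\|^2\lesssim\delta^2X,\qquad\sum_i(\tau_i+\nu_i)\,\mathbf E\xi_i^2=O(\delta^2X). \tag{8}$$

**Projecting the noise.** Let $\mathcal P=B(B^TB+4^\ell I)^{-1}B^T$ and $\zeta=\mathcal P\xi$. A direct calculation gives

$$\|\zeta\|^2+4^{-\ell}\|B^T(\xi-\zeta)\|^2=\xi^T\mathcal P\xi,$$

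and by (8) the right side has expectation $O(\delta^2X)$.

For the blocks $b\ge\ell$, the bound $\|W_b\|=O(1)$ gives

$$\sum_{b\ge\ell}\|U_b^T\sqrt h(\xi-\zeta)\|^2\lesssim\|B^T(\xi-\zeta)\|^2.$$

For the blocks $b<\ell$, independence and $\|U_b\|\lesssim2^b$ give

$$\mathbf E\sum_{b<\ell}2^{-\ell-b}\|U_b^T\sqrt h(\xi-\zeta)\|^2\lesssim\sum_i\nu_i\mathbf E\xi_i^2+\mathbf E\|\zeta\|^2.$$

Hence $\mathbf E|U^T\sqrt h(\xi-\zeta)|_\ell^2\lesssim\delta^2X$.

**Truncation.** Each $\zeta_j=\sum_i\mathcal P_{ji}\xi_i$ has terms bounded by $\sqrt{\tau_i}|\xi_i|\le\delta^2/2$. Its variance is at most $\delta^2\sum_i\mathcal P_{ji}^2\le\delta^2$. By Bernstein's inequality, the event $\mathcal E=\{\|\zeta\|_\infty\le C'\Lambda\delta\}$ holds w.h.p., even conditionally on any single $\xi_i$.

Let $\zeta'=\zeta\mathbf 1_{\mathcal E}-\mathbf E[\zeta\mathbf 1_{\mathcal E}]$. Then $\|\zeta'\|_\infty\lesssim\delta$ and $\mathbf E\|\zeta'\|^2\le\mathbf E\|\zeta\|^2$. Since $\|\zeta\|^2\le n\sum_i\tau_i\xi_i^2$,

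$$\mathbf E\|\zeta-\zeta'\|^2\le n\sum_i\tau_i\,\mathbf E[\xi_i^2\mathbf 1_{\mathcal E^c}]\le e^{-C\Lambda}\delta^2X.$$

So $r=U^T\sqrt h(\xi-\zeta')$ is centered and satisfies $\mathbf E|r|_\ell^2\lesssim\delta^2X$.

Finally, let $\bar\zeta=\xi^0+\zeta'$ and $s=U^T\sqrt h\,\bar\zeta$. For small $\delta$ we have $\|\bar\zeta\|_\infty\le\beta/16$. Treating $x_i\ge1$ and $x_i<1$ separately,

$$|\langle s,y-z\rangle|\le2\sum_i|\bar\zeta_i|x_i\le\frac\beta8\sum_i\min(x_i,x_i^2)+\frac8\beta\|\bar\zeta\|^2.$$

By (6), we may take $\omega=8\|\bar\zeta\|^2/\beta$. ∎

### A.5 Proof of Lemma 4

Translate $y^*$ to the origin and subtract from $f$ its tangent at $y^*$. Since $\nabla f(y^*)=-y^*$ before the translation, the updates keep their form. Now $f\ge0=f(0)$. Put $w_{-1}=0$. Lemma 3 and (1) show, by induction on the steps, that all expectations below are finite.

**A perturbed objective.** The vector $\alpha$ in line 2 is $\alpha_0$ minus increments $\theta\hat\k'$ with $\hat\k'=\hat\kappa$ the output of a call. There is at most one increment of each level $j\in\{1,\dots,J+1\}$, and it was computed at $z_j$, where $z_{J+1}=z$. Let $s_j,r_j,\omega_j$ be its quantities from Lemma 3, multiplied by its $\theta\le2$. Define

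$$Q_j(y)=\beta D(y,z_j)+\langle s_j,y-z_j\rangle+\omega_j,$$

so that

$$0\le Q_j(y)\le2\beta D(y,z_j)+2\omega_j. \tag{9}$$

For levels without an increment, set $Q_j=0$ and $r_j=0$.

The function $F+\sum_{j\le k}Q_j$ equals $\theta_kF$ plus an affine function. Induction over the increments gives

$$g=\nabla\tilde f(z)+\sum_jr_j,\qquad\tilde f=f+\sum_jQ_j,\qquad D\le D_{\tilde f}\le2D_f.$$

**One step.** Let $\|\cdot\|_k$ be the Euclidean norm on the blocks $b\ge k$, and set

$$\mathcal D=\sum_{k=-1}^J\pi_kD(w_k,z),\qquad\mathcal V=\sum_{k=0}^J\pi_k\|v-v_k\|_k^2.$$

Line 1 says that $\eta\bar v=\sum_{k=-1}^J\pi_k(z-w_k)$. Therefore

$$\eta\langle\nabla\tilde f(z),\bar v\rangle\ge\sum_{k=-1}^J\pi_k\big(\tilde f(z)-\tilde f(w_k)\big)+\mathcal D. \tag{10}$$

Taking the inner product of line 3 with $v^b$ and summing over $b$ gives

$$\sum_{k=0}^J\frac{\pi_k}2\big(\|v\|_k^2-\|v_k\|_k^2\big)+\frac12\mathcal V+\eta\|v\|^2+\eta\langle g,v\rangle=0. \tag{11}$$

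Let $\mathbf E_\ell$ average over line 4. The definition of $\eta_b$ gives $\sum_{k=0}^J\mathbf E_\ell[\mathbf 1_{\ell\le k}(w-z)]=\eta(v-\bar v)$. Hence

$$\sum_{k=0}^J\mathbf E_\ell\big[\mathbf 1_{\ell\le k}(\tilde f(w)-\tilde f(z))\big]\le\eta\langle\nabla\tilde f(z),v-\bar v\rangle+(2J+2)\,\mathbf E_\ell D_f(w,z). \tag{12}$$

By (1) and $\eta_b\le\eta/\pi_b$,

$$(2J+3)\,\mathbf E_\ell D_f(w,z)\le\mathcal V/8. \tag{13}$$

For a function $\varphi$, write $\mathcal A\varphi=\sum_{k=-1}^J\big(\mathbf E_\ell[\mathbf 1_{\ell\le k}\varphi(w)]-\pi_k\varphi(w_k)\big)$. Combining (10)–(12) and using $\tilde f\ge f$,

$$\begin{aligned}\mathcal A\tilde f+\sum_{k=0}^J\frac{\pi_k}2\big(\|v\|_k^2-\|v_k\|_k^2\big)\le{}&-\eta\Phi(z,v)-\mathcal D-\frac12\mathcal V\\&+(2J+2)\mathbf E_\ell D_f(w,z)-\eta\sum_j\langle r_j,v\rangle.\end{aligned} \tag{14}$$

**The Lyapunov function.** Define

$$\mathcal L=\sum_{k=0}^J\Big(f(w_k)+\frac12\|v_k\|_k^2\Big)+\sum_{j=1}^J\sum_{k=-1}^J\min\Big\{1,\frac{\pi_k}{\pi_j}\Big\}Q_j(w_k).$$

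It is nonnegative, and initially $\mathcal L\le(J+1)\Phi_0$. We compare its expected change with the left side of (14). The terms in $f$ and $v_k$ agree exactly. There are three other contributions.

*An existing $Q_j$, with $j\le J$.* It is removed when $\ell\le j$. For $k\le j$, its $k$-th term changes by $-\pi_kQ_j(w_k)$ in expectation. For $k>j$, the expected change is $\mathbf E_\ell[\mathbf 1_{j<\ell\le k}Q_j(w)]-\pi_kQ_j(w_k)$. Since $Q_j\ge0$, the total is at most $\mathcal AQ_j$.

*The function $Q_{J+1}$.* It does not appear in $\mathcal L$. By (9) and $\Pi_J\le2$, we have $-\mathcal AQ_{J+1}\le2\beta\mathcal D+4\omega_{J+1}$.

*A new $Q_\ell$, with $\ell\ge1$.* By (9), it adds at most $2\beta\mathcal D/\pi_\ell+2\beta JD(w,z)+O(J)\omega_\ell$. Level $j\ge1$ has probability $\pi_j/2$, so the first term averages to $\beta J\mathcal D$.

Now use $\beta(J+2)=1/2$ and (13), and sum over the steps:

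$$\mathbf E\sum_t\Big(\eta\Phi+\frac12\mathcal D+\frac38\mathcal V\Big)\le(J+1)\Phi_0+O(J)\,\mathbf E\sum_{\rm calls}\omega-\eta\,\mathbf E\sum_{t,j}\langle r_j,v\rangle. \tag{15}$$

**The centered errors.** Fix $j,b$ and let $k=\min(j,b)$. The current $v_k^b$ was fixed before $r_j$ was drawn. Conditioning on the entire sequence of levels therefore gives $\mathbf E\langle r_j^b,v_k^b\rangle=0$. Also

$$\eta\,|\langle r_j^b,v^b-v_k^b\rangle|\le\frac{\pi_k}{8(J+1)}\|v^b-v_k^b\|^2+\frac{2(J+1)\eta^2}{\pi_k}\|r_j^b\|^2.$$

Summed over $j$ and $b$, this is at most $\mathcal V/8+2(J+1)\sum_j\pi_j|r_j|_j^2$.

An increment of level $j\le J$ is used for at most $1/\pi_j$ steps in conditional expectation. One of level $J+1$ is used once. So (15) yields

$$\mathbf E\sum_t(\eta\Phi+\mathcal D+\mathcal V)\lesssim\Phi_0+\mathbf E\sum_{\rm calls}(\omega+|r|_\ell^2).$$

**The movement.** By (6) and the triangle inequality, $\operatorname{dist}(z,z_k)^2\le2D(w_k,z)+2D(w_k,z_k)$. Since $\Pr(\ell=k+1)=\pi_k$ for $k<J$, and $\pi_J=1$,

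$$\mathbf E_\ell M_t\le3\mathcal D+\mathbf E_\ell D(w,z)+2\sum_{k=0}^J\pi_kD(w_k,z_k).$$

The value $D(w_k,z_k)$ is zero initially. Afterwards it equals $D(w,z)$ from the step preceding the current $k$-period, and that period has expected length at most $1/\pi_k$. By (13), $\mathbf E\sum_tM_t=O(1)\,\mathbf E\sum_t(\mathcal D+\mathcal V)$, which completes the proof. ∎

### A.6 Proof of Lemma 5

Fix an $l$-period and a level $\ell>l$. Group the calls of level $\ell$ by the $(\ell-1)$-period in which they occur.

A charged call has $\gamma_l>\delta$. Unless it belongs to the first $(\ell-1)$-period, this means that $c_l$ has grown by a factor of more than $1/(1-\delta)$ since anchor $\ell-1$ was last replaced. As $c_l$ is nondecreasing and lies in $[2^{-J-1},1]$, at most $O(J/\delta)$ groups contain a charged call.

After the first charged call in a group, the expected number of further calls in that group is at most 1. Indeed, for $\ell\le J$, the next step of level at most $\ell$ ends the group with probability $1/2$. For $\ell=J+1$, each group has one call. Summing over $\ell$ proves the first claim.

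For $l\ge1$, give an $l$-period the weight $\operatorname{dist}(z_l,z_{l-1})^2+\operatorname{dist}(z_l,w_{l-1})^2$. This is determined before the period begins. The initial periods have weight zero, and the periods beginning after step $t$ have total weight at most $JM_t$.

For a call that chooses $k\ge0$,

$$\operatorname{dist}(z,w_k)\le\operatorname{dist}(z,z_{\ell-1})+\sum_{l=k+2}^{\ell-1}\operatorname{dist}(z_l,z_{l-1})+\operatorname{dist}(z_{k+1},w_k).$$

So its length $X$ is at most $O(J)$ times the sum of $M_t$ and the weights of the periods to which it is charged. For $k=-1$ we have $X\le M_t$. The second claim now follows from the first. ∎

### A.7 Proof of Lemma 6

In this proof, powers of $1/\delta$ are absorbed in $\widehat O$. The expected number of $b$-periods is $\lesssim2^b$. We can therefore spend $\widehat O(\mathcal T2^{-b})$ per $b$-period, and an additional $\widehat O(dX)$ per call.

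**Weights.** Keep the weights in the tree of Lemma 8, with the changes made at each level on a stack. The weights of an earlier anchor are restored by undoing changes. Each change is undone at most once, so by (7) the cost is $\widehat O(dX)$ per call. A step with $\ell=0$ rebuilds everything in time $\widehat O(\mathcal T)$.

**Iterates.** For each $b$, store the $b$-th blocks of $w_k,z_k,v_k$ for $k\le b$, and the block $\Delta_b^b$. These change only when $\ell\le b$. By (2), the $b$-th blocks of $z$ and of all other $w_k,z_k$ are known combinations of them. Updating the coefficients takes time $\lesssim1$ per step.

With each stored block $y^b$, keep its *image*: a vector supported on $C_b$ that $A$ maps to $U_by^b$. Computing it takes one application of $W_b$. Also keep the product of the image with the root matrix of the tree. These products are recomputed in time $\lesssim d$ whenever a weight changes.

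A query on any combination of the iterates now costs $\lesssim1$ at the root, and $\lesssim d$ for each further node or data row.

**Scores.** The $\hat\nu_i$ are computed once, by multiplying each $U_b$ by $O(\Lambda)$ Gaussian vectors. We have $\operatorname{rank}U_b\lesssim m_b$, including for $b=0$, since $\min(n,d)\le m_0$. Hence

$$\sum_i\nu_i\lesssim\sum_{b<\ell}2^{b-\ell}m_b\lesssim m_\ell.$$

The matrix $B$ has $\lesssim m_\ell$ columns, all taken from $C_\ell$. So $\sum_i\tau_i\lesssim m_\ell$. By (F3), $N(B)\lesssim\sqrt{\mathcal T}$.

We find $\hat\tau$ by lowering the ridge gradually, as in [12], with Gaussian estimates as in [21]. Let $\rho$ decrease by factors of 2, from an upper bound on $\|B\|^2+4^\ell$ down to $4^\ell$. Maintain a matrix $V$ with $O(\Lambda)$ columns such that the squared row norms of $BV$ overestimate the $\rho$-leverage scores within a constant factor. Initially a Gaussian matrix, suitably scaled, does this.

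Halving $\rho$ at most doubles each score. So Lemma 8 and (F1) give a sample $\tilde B$ with $\lesssim m_\ell$ rows in time $\lesssim m_\ell^2$. For the new $V$, take a suitable multiple of

$$(\tilde B^T\tilde B+\rho I)^{-1}(\tilde B^TG_1+\sqrt\rho\,G_2),$$

where $G_1,G_2$ are fresh Gaussian matrices. Its columns are independent Gaussians with covariance $(\tilde B^T\tilde B+\rho I)^{-1}$, so the invariant holds w.h.p. By (F3), $N(\tilde B/\sqrt\rho)\lesssim m_\ell$. Lemma 7 therefore computes $V$, with negligible error, in time $\widehat O(m_\ell^2)$.

**Calls.** The sets in lines 1 and 3 of Algorithm 2 are found by querying the images of $(z-z')/\delta$ and of $o$. Every required index is selected with probability 1 and is then checked directly. By (6), this costs $\widehat O(1+dX)$ in expectation, including the exact residues.

In line 4, (7) gives $\sum_ip_i\le\min\{n,\widehat O(X+m_\ell)\}$. The query is supported on $C_{k+1}$. Its expected cost is therefore $\widehat O(dX+\mathcal T2^{-k-1})$. The call is charged to the current $(k+1)$-period, so Lemma 5 pays for the second term.

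**Gradients.** Store each increment of $\alpha$ as a sparse list. When an increment of level $j\le J$ is created, multiply it by the columns $C_j$ of $A$ and keep the result. Keep $A^T\alpha_0$ as well.

The blocks $b\ge\ell$ of $U^T\alpha$ need only the coordinates $C_\ell$ of $A^T\alpha$. For increments of level below $\ell$, these are already stored. The other increments are multiplied by the columns $C_\ell$ now, and are discarded in this step.

Each list is thus multiplied at most twice. The part of its expected length proportional to $X$ costs $\widehat O(dX)$. The remaining parts cost $\widehat O(\mathcal T2^{-\ell})$ in a step of level $\ell$.

Finally, the blocks $b\ge\ell$ of $U^T\alpha$ and $\nabla R(z)$, and the new images, require $\lesssim1$ applications of the maps $W_b,W_b^T$ with $b\ge\ell-1$. These also cost $\widehat O(\mathcal T2^{-\ell})$. Forming the returned pair costs $\widehat O(\mathcal T)$.

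The implementation can differ from Algorithms 1 and 2 only if a sketch or a score estimate fails. For the analysis, replace a failed output by a valid one. There are $e^{O(\Lambda)}$ such events, so a union bound gives the claimed coupling. ∎
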